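# Beyond Isotropic Growth: The Price of Adaptivity in Differentially Private Stochastic Optimization with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private stochastic convex optimization when the gradients have only $k\ge2$ moments and the population risk satisfies an anisotropic Tsybakov Noise Condition, $F(w)-F(w^*)\ge\|A(w-w^*)\|^\theta$. Under zero-concentrated differential privacy, we determine two minimax rates up to logarithms. One is for algorithms that know $A$. The other, valid beyond a polynomial sample size, is for algorithms that do not know $A$ and make polynomially many gradient queries. The rates agree up to logarithms for light tails, but can differ by a power of the dimension $d$ for every fixed $k$.

The difference has two causes. For moderately anisotropic $A$, the slower rate binds every algorithm, so no private algorithm is optimal for all $A$ at once. For example, with $k=\theta=2$, a single weak direction raises the optimal risk from $\sqrt d/n$ to $d^{3/5}/n$ when that direction is unknown. For more anisotropic $A$, the obstacle can be computational. We give a class whose optimal private risk is $\tilde\Theta(d^{2/3}/n)$, while every private algorithm with $\exp(o(d^{1/3}))$ gradient queries has risk $\Omega(d^{5/6}/n)$, even on smooth and strongly convex population risks.

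## 1 Introduction

In Differentially Private Stochastic Convex Optimization (DP-SCO), one minimizes a population risk $F(w)=\mathbb E f(w,x)$ using $n$ sensitive records. The worst-case rates for Lipschitz losses (Bassily et al., 2019) have been refined in two directions. One replaces the Lipschitz constant by a bound $r$ on the $k$-th moment of the gradients. The other obtains faster rates from the Tsybakov Noise Condition (TNC), $F(w)-F(w^*)\ge\lambda\|w-w^*\|^\theta$.

Xu et al. (2025) combined the two. In terms of $\rho$-zero-concentrated differential privacy (zCDP), their bounds have the form

$$\lambda^{-\frac1{\theta-1}}\left(r\left(\frac1{\sqrt n}+\Big(\frac{\sqrt d}{n\sqrt\rho}\Big)^{\frac{k-1}k}\right)\right)^{\frac\theta{\theta-1}}.$$

As in the Lipschitz case (Asi et al., 2021), the algorithms need neither $\lambda$ nor $\theta$. Adapting to growth appears to be free.

However, TNC describes a risk by its flattest direction, and the factor $\sqrt d$ charges for every direction as if it were equally flat. A regression risk grows at different speeds in different directions, and those directions depend on the unknown distribution. We therefore replace $\lambda^{1/\theta}$ by a matrix $A$ and ask:

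**With heavy-tailed data, can a private algorithm exploit the growth of the population risk as well as an algorithm that is told the geometry in advance?**

We show that it cannot. Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A^{-1}$. Put $N=n\sqrt\rho$, $\kappa=\frac k{k-1}$ and $\theta'=\frac\theta{\theta-1}$, and define

$$\Xi_{\rm kn}=r\left(\frac{a_1}{\sqrt n}+\max_j a_j\Big(\frac{\sqrt j}N\Big)^{1/\kappa}\right),\qquad \Xi_{\rm ad}=r\left(\frac{a_1}{\sqrt n}+a_1^{1/k}\Big(\frac{\|a\|_2}N\Big)^{1/\kappa}\right).$$

Our contributions are the following (see Table 1 for examples).

1. **Known geometry.** The minimax risk is $\tilde\Theta(\Xi_{\rm kn}^{\theta'})$ for every $\theta>1$ and $N\ge\sqrt d$ (Theorems 2 and 3).
2. **Unknown geometry.** One algorithm attains $\tilde O(\Xi_{\rm ad}^{\theta'})$ for every $A$, without smoothness or a uniform Lipschitz bound (Theorem 1). Beyond a polynomial sample size, this is optimal for every spectrum among algorithms with polynomially many gradient queries (Theorem 5).
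3. **An unconditional price.** For a polynomial range of spectra, $\Xi_{\rm ad}^{\theta'}$ is optimal among all zCDP algorithms (Theorem 4). Adaptivity costs a power of $d$ for every fixed $k$, and only logarithms once $k\ge\log d$.
4. **A statistical–computational gap.** Outside that range, an exponential-time algorithm can beat every polynomial-query algorithm by a power of $d$ (Theorem 6).

**Table 1.** Minimax risk up to logarithms for $k=\theta=2$, $r=\rho=1$ and $n\ge d^{3/2}$. The first row is the isotropic case studied by Xu et al. (2025).

| Axes $a$ | $A$ known | $A$ unknown, any algorithm | $A$ unknown, polynomially many queries |
|---|---|---|---|
| $(1,\dots,1)$ | $d^{1/2}/n$ | $d^{1/2}/n$ | $d^{1/2}/n$ |
| $(d^{1/10},1,\dots,1)$ | $d^{1/2}/n$ | $d^{3/5}/n$ | $d^{3/5}/n$ |
| $(d^{1/3},1,\dots,1)$ | $d^{2/3}/n$ | $d^{2/3}/n$ | $d^{5/6}/n$ |
| $a_j=j^{-1/4}$ | $1/n$ | between $d^{1/10}/n$ and $d^{1/4}/n$ | $d^{1/4}/n$ |

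Heavy tails matter because they force a choice of truncation level. A single flat direction calls for a high level, since bias is expensive there. Many steep directions call for a low level, since noise accumulates over them. An algorithm that knows $A$ can use both levels. We construct problems on which a private algorithm cannot find out where each one belongs.

## 2 Related Work

**DP-SCO with Heavy-tailed Data.** Wang et al. (2020) introduced the problem. Under moment bounds on the gradient norm, near-optimal convex and strongly convex rates are due to Lowy & Razaviyayn (2023) and Asi et al. (2024). Lowy (2026) treats pure privacy through Lipschitz extensions of the losses. We also truncate by Lipschitz extension. It preserves convexity, whereas gradient clipping can destroy monotonicity of the gradient field (Boudou et al., 2026).

**Growth and Anisotropy.** Asi et al. (2021), Su et al. (2024) and Xu et al. (2025) adapt to isotropic growth by restarting. Our algorithms use their restarts and the phased regularization of Feldman et al. (2020). Talwar et al. (2014) bound private risk by the Gaussian width of a public constraint set. Dagan et al. (2024) compare known and unknown covariance in private mean estimation, where the anisotropy lies in the noise. Our two rates resemble the least-squares and minimax rates under convex constraints (Chatterjee, 2014). To our knowledge, neither of our separations was known for private convex optimization.

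**Lower Bound Techniques.** Losses indexed by random subsets of nearly orthogonal vectors come from Feldman (2016). Hiding a far point behind a ball is standard in oracle lower bounds for the diameter (Brieden et al., 2001). Georgiev & Hopkins (2022) used group privacy to derive computational gaps in sparse mean estimation.

## 3 Preliminaries

The domain $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter $D$. Norms are Euclidean unless marked otherwise. A record $x$ specifies a convex loss $f(\cdot,x)$ with a finite Lipschitz constant $L(x)$ on $\mathcal W$. Records are i.i.d., $F^*=\min_{\mathcal W}F$, and the *excess* of $w$ is $F(w)-F^*$.

**Assumption 1.** $\mathbb E\,L(x)^k\le r^k$ for some $k\ge2$. In particular, $F$ is $r$-Lipschitz.

**Definition 1** (zCDP; Bun & Steinke, 2016). An algorithm $\mathcal A$ is $\rho$-zCDP if $D_\alpha(\mathcal A(S)\|\mathcal A(S'))\le\rho\alpha$ for all $\alpha>1$ and all $S,S'$ differing in one record. Here $D_\alpha$ is the Rényi divergence.

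We assume $\rho\le1$ and use the following facts from that paper.

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- An $\varepsilon$-DP algorithm is $\varepsilon^2/2$-zCDP.
- For datasets differing in $h$ records, the divergence is at most $h^2\rho\alpha$ (group privacy).

Our algorithms apply one $\rho$-zCDP mechanism to each of several disjoint batches, so they are $\rho$-zCDP.

**Definition 2** (Anisotropic TNC). Let $A$ be positive definite and $\theta>1$. The risk satisfies $(\theta,A)$-TNC if, for some $w^*\in\mathcal W$,

$$F(w)-F(w^*)\ge\|A(w-w^*)\|^\theta\quad\text{for all }w\in\mathcal W.$$

The *axes* of $A$ are the eigenvalues $a_1\ge\dots\ge a_d$ of $A^{-1}$.

Taking $A=\lambda^{1/\theta}I$ gives ordinary TNC with a unique minimizer. Since $\|A(w-w^*)\|^\theta\le r\|w-w^*\|\le ra_1\|A(w-w^*)\|$, every $w\in\mathcal W$ satisfies

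$$\|A(w-w^*)\|\le(ra_1)^{1/(\theta-1)},\qquad r\|w-w^*\|\le(ra_1)^{\theta'}.\tag{1}$$

**Definition 3** (Minimax risks). Let

$$\mathfrak M(A)=\sup_{\mathcal W}\ \inf_{\mathcal A\ \rho\text{-zCDP}}\ \sup_P\ \mathbb E[F(\mathcal A(S))-F^*],$$

where $P$ ranges over distributions satisfying Assumption 1 and $(\theta,A)$-TNC. Define $\mathfrak M(a)$ in the same way, but let $P$ satisfy TNC for any matrix with axes $a$.

Define $\mathfrak M_Q(a)$ like $\mathfrak M(a)$, for algorithms that access the data through at most $Q$ evaluations of $(f(w,x_i),\nabla f(w,x_i))$. In this case we restrict all records to $L(x)\le3r\sqrt n$, so that a fixed query budget is meaningful. Only the output has to be private, and the queries may depend on the data arbitrarily.

Constants $c_\theta>0$ depend only on $\theta$. The notation $\tilde O,\tilde\Theta$ also hides powers of $\log(nd)$.

## 4 Polynomial-Query Algorithms

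Both algorithms in this section use the same private proximal step. Its parameter $h\ge1$ is the number of dimensions for which the truncation level is tuned. For batches of size $m$, write

$$\alpha(h)=r\left(\frac1{\sqrt m}+\Big(\frac{\sqrt h}{m\sqrt\rho}\Big)^{1/\kappa}\right).$$

**Algorithm 1: PrivProx$(\mathcal V,c,\mu,h)$**, for closed convex $\mathcal V\subseteq\mathcal W$.

1. Take a fresh batch $x_1,\dots,x_m$. Set $C=r(m\sqrt\rho/\sqrt h)^{1/k}$ and $\tau=3C/(m\sqrt\rho)$.
2. Let $f_C(w,x)=\min_{v\in\mathcal V}\{f(v,x)+C\|w-v\|\}$.
3. Compute $\hat u$ within distance $C/(\mu m)$ of the minimizer over $\mathcal V$ of $\frac1m\sum_if_C(w,x_i)+\frac\mu2\|w-c\|^2$.
4. Return $\hat u+\zeta/\mu$, where $\zeta\sim\mathcal N(0,\tau^2I)$.

**Lemma 1.** Algorithm 1 is $\rho$-zCDP, and $\tau\le3\alpha(h)/\sqrt h$. Let $u$ minimize $F(w)+\frac\mu2\|w-c\|^2$ over $\mathcal V$, and write the output as $u+(e+\zeta)/\mu$. For $\ell\ge1$, we have $\|e\|\le7\ell\alpha(h)$ with probability at least $1-2e^{-\ell}$.

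**Lemma 2.** Given $v_1,\dots,v_I\in\mathcal W$, $\ell\ge1$ and $I^2$ fresh batches, a $\rho$-zCDP procedure selects one of these points, $v$, such that with probability at least $1-4I^2e^{-\ell}$,

$$F(v)\le F(v_i)+24\ell\alpha(1)\|v-v_i\|\quad\text{for all }i.$$

The first algorithm does not know the geometry. It takes an accuracy floor $g_0\le rD$ and a failure probability $\beta$.

**Algorithm 2: Adaptive Phased Method.**

1. Set $I=1+\lceil\log_2d\rceil$ and $J=1+\lceil\log_2(\sqrt d\,r^2D^2/g_0^2)\rceil$. Set $B=IJ+I^2$, $m=\lfloor n/B\rfloor$ and $\ell=\log(4(J+I^2)/\beta)$.
2. For each $h\in\{1,2,\dots,2^{I-1}\}$, start from any $w_0\in\mathcal W$. For $i=1,\dots,J$, compute $w_i=\mathrm{PrivProx}(\mathcal W,w_{i-1},\mu_i,h)$ with $\mu_i=2^{i-1}g_0/D^2$. Keep the projection of $w_J$ onto $\mathcal W$.
3. Select among the $I$ points by Lemma 2.

Its guarantee holds for sublevel sets of any shape. For $g>0$, let $K_g=\{w\in\mathcal W:F(w)\le F^*+g\}$. With $G\sim\mathcal N(0,I_d)$, put

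$$R_g=\operatorname{diam}K_g,\qquad W_g=\mathbb E\sup_{u,v\in K_g}\langle G,u-v\rangle,\qquad d_g=\max\{1,W_g^2/R_g^2\}\le d.$$

**Theorem 1.** Under Assumption 1, suppose that $g\ge g_0$ satisfies

$$\Lambda\,rR_g\left(\frac1{\sqrt n}+\Big(\frac{\sqrt{d_g}}N\Big)^{1/\kappa}\right)\le g,\qquad\Lambda=400JB\ell.$$

Then the output of Algorithm 2 has excess at most $4g$ with probability at least $1-\beta$.

**Corollary 1.** Fix $\bar\theta>1$. With $\beta=n^{-\bar\theta/(\bar\theta-1)}$ and $g_0=\beta rD$, Algorithm 2 has expected excess $\tilde O(\Xi_{\rm ad}^{\theta'})$ under $(\theta,A)$-TNC, simultaneously for all $\theta\ge\bar\theta$ and all $A$.

When $A$ is known, each phase can release only the coordinates that matter at its scale and tune $h$ to their number. Let $\Xi'$ denote $\Xi_{\rm kn}$ with $m$ in place of $n$.

**Algorithm 3: One Stage with Known Geometry**, given $c\in\mathcal W$ with $\|A(c-w^*)\|\le s$.

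1. Set $\mathcal V=\{w\in\mathcal W:\|A(w-c)\|\le s\}$, $J=1+\lceil\log_2n\rceil$, $\gamma=s\ell\Xi'$ and $w_0=c$.
2. For $i=1,\dots,J$, set $R_i=2^{1-i}sa_1$ and $h_i=\#\{j:sa_j\ge R_i\}$. Let $P_i$ project onto the $h_i$ longest axes, and set
$$w_i=c+P_i\big(\mathrm{PrivProx}(\mathcal V,w_{i-1},\gamma/R_i^2,h_i)-c\big).$$
3. Return the projection of $w_J$ onto $\mathcal V$.

**Theorem 2.** Restarting Algorithm 3 $O(\log\log n)$ times gives $\mathfrak M(A)=\tilde O(\Xi_{\rm kn}^{\theta'})$.

**Remark 1.** Step 3 of Algorithm 1 is a jointly convex program in $w$ and one variable $v_i$ per record. Its only unknown part is $\frac1m\sum_if(v_i,x_i)$. If $L(x_i)\le\bar L$ for all $i$, the proximal subgradient method reaches the required accuracy with polynomially many queries. The algorithms of Corollary 1 and Theorem 2 therefore use $\mathrm{poly}(n,d,\bar L/r)$ queries. Their risk bounds do not involve $\bar L$.

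## 5 Lower Bounds

We first show that Theorem 2 is tight.

**Theorem 3.** For every $j\le d$ with $N\ge\sqrt j$, each of $\mathfrak M(A)$, $\mathfrak M(a)$ and $\mathfrak M_Q(a)$ is at least

$$c_\theta\left(\frac{ra_1}{\sqrt n}+ra_j\Big(\frac{\sqrt j}N\Big)^{1/\kappa}\right)^{\theta'}.$$

The next two theorems are our main results. Call a pair $(j,\Gamma)$ *admissible* if $1\le\Gamma\le a_1/a_j$ and $N\ge\sqrt j\,\Gamma^{\theta\kappa-1}$. For such a pair, put

$$\mathcal L(j,\Gamma)=\left(r\,\Gamma^{1/k}a_j\Big(\frac{\sqrt j}N\Big)^{1/\kappa}\right)^{\theta'}.$$

Compared with Theorem 3, the new factor is $\Gamma^{1/k}$.

**Theorem 4** (All algorithms). If $(j,\Gamma)$ is admissible and $\Gamma^{\theta\kappa+1}\le\sqrt{\rho j}$, then $\mathfrak M(a)\ge c_\theta\mathcal L(j,\Gamma)$.

**Theorem 5** (Bounded queries). If $(j,\Gamma)$ is admissible, then

$$\mathfrak M_Q(a)\ge c_\theta\,\mathcal L(j,\Gamma)\big/\log^{\theta'/2}(Q+2).$$

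The logarithm can be dropped when $\log(Q+1)\le j/(4\Gamma^2)$.

**Corollary 2.**

1. Let $j$ maximize $ja_j^2$ and let $\Gamma=a_1/a_j$. Suppose this pair is admissible, which holds whenever $N\ge d^{\theta\kappa/2}$. Then $\mathfrak M_Q(a)=\tilde\Theta(\Xi_{\rm ad}^{\theta'})$ for every sufficiently large polynomial $Q(n,d)$. If also $\Gamma^{\theta\kappa+1}\le\sqrt{\rho j}$, then $\mathfrak M(a)=\tilde\Theta(\Xi_{\rm ad}^{\theta'})$.
2. We always have $\Xi_{\rm ad}\le d^{1/(2k)}\sqrt{1+\ln d}\;\Xi_{\rm kn}$. The two rates therefore agree up to logarithms for $k\ge\log d$.
3. Fix any $k\ge2$ and $\theta>1$. Let $\rho=1$, $\Gamma=d^{1/(2\theta\kappa+2)}$, $a=(\Gamma,1,\dots,1)$ and $n=\lceil d/\Gamma^2\rceil$. Then $\mathfrak M(a)/\mathfrak M(A)=\tilde\Theta(\Gamma^{\theta'/k})$, which is a positive power of $d$.

**Remark 2.** The hard instances have two kinds of nonzero records. A few large *markers* point at the minimizer, which lies along the weak direction. More numerous *walls* make the other directions steep. By group privacy, an algorithm that succeeds with the markers must succeed with a small but non-negligible probability without them. We design walls that enforce TNC and still rule this out. In Theorem 4, each wall carries one bit about the weak direction. In Theorem 5, a wall determines that direction, but queries cannot find it.

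For $\theta\ge2$, all these losses are smooth. For $\theta=2$, the population risk is strongly convex with condition number at most $1+\Gamma^2$.

## 6 Relax the Query Budget

The query restriction in Theorem 5 cannot be removed.

**Theorem 6.** Let $k=\theta=2$, $\rho=1$ and $a=(\Gamma,1,\dots,1)$ with $1\le\Gamma\le d$. Then

$$\mathfrak M(a)=\tilde O\big(r^2(\Gamma^2+d^{2/3})/n\big).$$

In particular, for $\Gamma=d^{1/3}$, $n\ge d^{3/2}$ and $Q+1\le\exp(d^{1/3}/4)$,

$$\mathfrak M(a)=\tilde\Theta\left(\frac{r^2d^{2/3}}n\right),\qquad\mathfrak M_Q(a)=\Omega\left(\frac{r^2d^{5/6}}n\right).$$

The algorithm searches a sphere with the exponential mechanism to get a rough estimate of the weak direction. It then optimizes on slices that cross this direction, where the sublevel sets are small.

**Remark 3.** In this example, $r^2d^{2/3}/n=r^2a_1^2/n$ is a lower bound even without privacy. Privacy therefore costs only logarithms with unlimited computation, but a factor $d^{1/6}$, up to logarithms, with polynomially many queries.

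## 7 Conclusion

With heavy-tailed gradients, the best private rate under a growth condition depends on whether the geometry is known and on how many gradients can be evaluated. We determined the rate for known geometry and for polynomial-query algorithms, and showed that the latter is also the information-theoretic rate in a polynomial range.

Two questions remain open. First, we have not determined $\mathfrak M(a)$ for all spectra. For $a=(d^{1/4},1,\dots,1)$ in the setting of Table 1, our bounds are $d^{3/5}/n$ and $d^{2/3}/n$. Second, our lower bounds concern zCDP, as do those of Xu et al. (2025). The upper bounds convert to $(\varepsilon,\delta)$-DP, but the lower bounds do not, because a stability-based histogram can release a repeated marker.

## A Omitted Proofs

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $\|\xi\|\le C$ and $\mathbb E\|\xi\|^2\le r^2$, then the mean $\bar\xi$ of $m$ independent copies satisfies

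$$\|\bar\xi-\mathbb E\xi\|\le2r\sqrt{\ell/m}+4C\ell/m\tag{2}$$

with probability at least $1-2e^{-\ell}$. We also use Gaussian concentration: an $R$-Lipschitz function of a standard Gaussian vector exceeds its mean by $R\sqrt{2\ell}$ with probability at most $e^{-\ell}$.

### Proof of Lemma 1

If two $\mu$-strongly convex functions on $\mathcal V$ differ by a $b$-Lipschitz function, their minimizers are within $b/\mu$ of each other. Each $f_C(\cdot,x)$ is convex and $C$-Lipschitz. Changing one record therefore moves the exact empirical minimizer by at most $2C/(\mu m)$, and moves $\hat u$ by at most $4C/(\mu m)$. Privacy follows from $(4C/m)^2/(2\tau^2)\le\rho$.

Put $\alpha_2=r(\sqrt h/(m\sqrt\rho))^{1/\kappa}$. Then $r^k/C^{k-1}=C\sqrt h/(m\sqrt\rho)=\alpha_2$. Hence $\tau=3\alpha_2/\sqrt h$ and $C/m\le\alpha_2$.

When $L(x)\le C$, we have $f_C=f$ on $\mathcal V$. Thus $F-\mathbb Ef_C$ is Lipschitz with constant $2\mathbb E[L\mathbf 1\{L>C\}]\le2\alpha_2$. The minimizer $u_C$ of $\mathbb Ef_C+\frac\mu2\|\cdot-c\|^2$ over $\mathcal V$ therefore satisfies $\mu\|u_C-u\|\le2\alpha_2$.

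On $\mathcal V$, the function $f_C(\cdot,x)$ is $\min\{L(x),C\}$-Lipschitz. Extend this restriction convexly to $\mathbb R^d$ with the same constant. Interchanging subdifferential and expectation gives measurable subgradients $\xi(x)$ at $u_C$ with $\|\xi(x)\|\le\min\{L(x),C\}$ and

$$\langle\mathbb E\xi+\mu(u_C-c),w-u_C\rangle\ge0\quad\text{for all }w\in\mathcal V.$$

For the exact empirical minimizer $\tilde u$, strong convexity now gives

$$\mu\|\tilde u-u_C\|^2\le-\langle\bar\xi+\mu(u_C-c),\tilde u-u_C\rangle\le\|\bar\xi-\mathbb E\xi\|\,\|\tilde u-u_C\|.$$

Adding the bias, the bound (2) and the computational error,

$$\|e\|\le2\alpha_2+\big(2r\sqrt{\ell/m}+4\ell\alpha_2\big)+\alpha_2\le7\ell\alpha(h).\qquad\square$$

### Proof of Lemma 2

Use $C$ and $\tau$ with $h=1$. For each ordered pair of distinct candidates $v,v'$, truncate $(f(v,x)-f(v',x))/\|v-v'\|$ to $[-C,C]$. Average it over a fresh batch and add $\mathcal N(0,\tau^2)$. The sensitivity is $2C/m$, so this is $\rho$-zCDP.

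The bias is at most $\alpha(1)$. By (2) and the Gaussian tail bound, with the stated probability every estimate is within $\eta=12\ell\alpha(1)$ of $(F(v)-F(v'))/\|v-v'\|$.

Return a candidate whose estimates against all others are at most $\eta$, or any candidate if there is none. On the event above, the best candidate qualifies, and every qualifying candidate satisfies the claim. $\square$

### Proof of Theorem 1

If $K_g=\mathcal W$, there is nothing to prove. Otherwise some point has excess exactly $g$, so $g\le rR_g$. The hypothesis then gives $n\ge\Lambda^2$, and hence $m\ge n/(2B)$.

Consider a run with $d_g\le h\le2d_g$, and write $\alpha=\alpha(h)$. The hypothesis implies

$$120J\ell\,\alpha R_g\le g.\tag{3}$$

Contracting towards a minimizer and using convexity shows that, for $t\ge1$,

$$K_{tg}-K_{tg}\subseteq t(K_g-K_g).\tag{4}$$

Write $w_i=u_i+(e_i+\zeta_i)/\mu_i$ as in Lemma 1. With probability at least $1-4Je^{-\ell}$, the following hold for all $i$:

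$$\sup_{z\in K_g-K_g}\langle e_i+\zeta_i,z\rangle\le7\ell\alpha R_g+\tau\big(W_g+R_g\sqrt{2\ell}\big)\le15\ell\alpha R_g\le\frac g{8J},$$

$$\|e_J+\zeta_J\|\le15\ell\alpha\sqrt d\le r\sqrt d.$$

Here we used $W_g\le\sqrt h\,R_g$, (3) and $g\le rR_g$.

Let $\Delta_i=F(u_i)-F^*$. Comparing $u_1$ with a minimizer gives $\Delta_1\le\mu_1D^2/2\le g/2$. Comparing $u_{i+1}$ with $u_i$ in the objective that defines $u_{i+1}$ gives

$$\Delta_{i+1}-\Delta_i\le\tfrac{\mu_{i+1}}2\big(\|u_i-w_i\|^2-\|u_{i+1}-w_i\|^2\big)\le2\langle e_i+\zeta_i,u_{i+1}-u_i\rangle.$$

By (4), the right side is at most $\max\{g,\Delta_i,\Delta_{i+1}\}/(4J)$. If $\Delta_i\le3g/4$, this forces $\Delta_{i+1}\le g$, and then $\Delta_{i+1}\le\Delta_i+g/(4J)$. By induction, $\Delta_J\le3g/4$.

Since $\mu_J\ge r^2\sqrt d/g_0$, the projection of $w_J$ has excess at most $\Delta_J+r\|w_J-u_J\|\le2g$.

Finally, suppose the selected point has excess $tg$ with $t\ge2$. Lemma 2, (4) and (3) give

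$$tg\le2g+24\ell\alpha\,tR_g\le2g+tg/2.$$

Hence $t\le4$. The total failure probability is at most $4(J+I^2)e^{-\ell}=\beta$. $\square$

### Proof of Corollary 1

TNC gives $R_g\le2g^{1/\theta}a_1$ and $W_g\le2g^{1/\theta}\mathbb E\|A^{-1}G\|\le2g^{1/\theta}\|a\|_2$. Moreover,

$$R_g\,d_g^{1/(2\kappa)}=\max\{R_g,\ R_g^{1/k}W_g^{1/\kappa}\}.$$

The left side of the condition in Theorem 1 is therefore at most $2\Lambda g^{1/\theta}\Xi_{\rm ad}$. Take $g=(2\Lambda\Xi_{\rm ad})^{\theta'}$. By (1), $rD\le2(ra_1)^{\theta'}$, so $g\ge g_0$. Failure contributes at most $\beta rD=g_0$ to the expectation. $\square$

### Proof of Theorem 2

In phase $i$, let $u_i,e_i,\zeta_i$ be as in Lemma 1. Since $u_i\in\mathcal V$ and every discarded axis has $sa_j<R_i$, we have $\|(I-P_i)(u_i-c)\|\le R_i$.

With probability at least $1-3e^{-\ell}$, we have $\|P_i(e_i+\zeta_i)\|\le15\ell\alpha(h_i)$. Also, $R_i\alpha(h_i)\le sa_{h_i}\alpha(h_i)\le s\Xi'$. Consequently,

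$$\|w_i-u_i\|\le15\ell\alpha(h_i)R_i^2/\gamma+R_i\le16R_i.$$

As $w^*\in\mathcal V$ and $\|w^*-c\|\le R_1$, we have $F(u_1)\le F^*+\gamma/2$. Comparing $u_{i+1}$ with $u_i$ gives

$$F(u_{i+1})\le F(u_i)+\frac\gamma{2R_{i+1}^2}\|u_i-w_i\|^2\le F(u_i)+512\gamma.$$

Passing from $u_J$ to the output costs at most $16rR_J\le16\gamma$. The output thus has excess at most $s\Xi''$, where $\Xi''=512J\ell\Xi'$.

By (1), we may start with $s_0=(ra_1)^{1/(\theta-1)}$. By TNC, we may restart with $s_{t+1}=(s_t\Xi'')^{1/\theta}$. For $s_*=(\Xi'')^{1/(\theta-1)}$,

$$\log(s_t/s_*)=\theta^{-t}\log(s_0/s_*)\le\theta^{-t}\frac{\log n}{2(\theta-1)}.$$

After $T=O(\log\log n)$ stages, the excess is at most $s_T^\theta\le(2s_*)^\theta$.

Choose $m=\lfloor n/(TJ)\rfloor$ and $\ell=\log(3TJn^{\theta'})$. By (1), failure contributes at most $(ra_1/n)^{\theta'}$. If $m=0$, then (1) alone gives the bound. $\square$

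### A common construction for the lower bounds

Fix $j$, $1\le\Gamma\le a_1/a_j$ and $H\ge8$, and identify $\mathbb R^j$ with a subspace of $\mathbb R^d$. Let $v\in\mathbb R^j$ be random with $\|v\|\le2$. Given $v$, let $Z\subseteq\mathbb R^j$ be a random closed convex set containing $v$. Write $P_v^\perp$ for the projection orthogonal to $v$. We require that, for an absolute constant $C_0$ and all $w\in\mathbb R^j$,

$$\|P_v^\perp(w-v)\|\le C_0\big(\mathbb E_Z\operatorname{dist}(w,Z)+\|w-v\|/\Gamma\big).\tag{5}$$

Set

$$p=\frac{\sqrt H}{30N},\qquad q=p\,\Gamma^{\theta\kappa},\qquad s=2^{-1/k}rp^{1/\kappa},$$

and assume $q\le1/2$. Define $R$ and $\phi$ by

$$\frac s{\theta(4R)^{\theta-1}}=\left(\frac{2+2C_0}{\Gamma a_j}\right)^\theta,\qquad\phi(t)=\frac{t^\theta}{\theta(4R)^{\theta-1}}.$$

Let $\mathcal W$ be the ball of radius $2R$ in $\mathbb R^j$. Under $P_v$, each record is independently one of the following:

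- with probability $p$, the *marker* $r(2p)^{-1/k}\phi(\|w-Rv\|)$;
- with probability $q$, a *wall* $r(2q)^{-1/k}\phi(\operatorname{dist}(w,RZ))$, with a fresh $Z$;
- otherwise, the zero loss.

Let $\tilde P_v$ be obtained by replacing markers with zero losses. Let $E_v$ be the event that the output is at distance less than $e^{-4}R/2$ from $Rv$.

**Lemma 3.** The distribution $P_v$ satisfies Assumption 1 and $(\theta,A_v)$-TNC for a matrix $A_v$ with axes $a$. Its records are $3r\sqrt n$-Lipschitz. If a $\rho$-zCDP algorithm satisfies

$$\mathbb E_v\Pr\nolimits_{\tilde P_v}[E_v]\le e^{-H/2},\tag{6}$$

then its expected excess under some $P_v$ is at least $c_\theta\big(r\Gamma a_j(\sqrt H/N)^{1/\kappa}\big)^{\theta'}$.

*Proof.* The losses are convex, and $\phi'\le1$ on $[0,4R]$. Hence $\mathbb EL^k\le r^k/2+r^k/2$ and $L\le r(2p)^{-1/2}\le3r\sqrt n$. With $z=w-Rv$, the risk is

$$F(w)=s\,\phi(\|z\|)+s\Gamma^\theta\,\mathbb E\,\phi(\operatorname{dist}(w,RZ)),$$

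which vanishes at $Rv$.

Let $A_v$ have axis $a_1$ along $v$, axes $a_2,\dots,a_j$ in the rest of $\mathbb R^j$, and its other axes outside $\mathbb R^j$. By (5),

$$\|A_vz\|\le\frac{\|z\|}{a_1}+\frac{\|P_v^\perp z\|}{a_j}\le\frac{1+C_0}{\Gamma a_j}\big(\|z\|+\Gamma\,\mathbb E\operatorname{dist}(w,RZ)\big).$$

Jensen's inequality and the definition of $R$ give $\|A_vz\|^\theta\le F(w)$. Outside $E_v$, the excess is at least $s\phi(e^{-4}R/2)=c_\theta(s\Gamma a_j)^{\theta'}$.

It remains to bound the probability of $E_v$. By Markov's inequality, a sample $S$ has at most $10np$ markers with probability at least $0.9$. Let $\tilde S$ be $S$ with its markers replaced by zero. For such $S$, group privacy at order 2 and Cauchy–Schwarz give

$$\Pr[E_v\mid S]\le e^{100\rho n^2p^2}\Pr[E_v\mid\tilde S]^{1/2}=e^{H/9}\Pr[E_v\mid\tilde S]^{1/2}.$$

Averaging and using Jensen's inequality and (6),

$$\mathbb E_v\Pr\nolimits_{P_v}[E_v]\le0.1+e^{H/9-H/4}<1/2.\qquad\square$$

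### Proof of Theorem 3

Take $\mathbb R^j$ to be the span of the $j$ longest axes of $A$. Use $\Gamma=1$, $Z=\mathbb R^j$, $C_0=1$ and $H=8j$. Then $q=p\le1/2$ and all walls vanish. Since $\|Az\|\le\|z\|/a_j$ on $\mathbb R^j$, TNC holds with the fixed matrix $A$.

Let $v$ be uniform on an $e^{-4}$-separated subset of the unit ball with at least $e^{4j}$ points, which exists by a volume argument. The events $E_v$ are disjoint and $\tilde P_v$ does not depend on $v$. So (6) holds, and Lemma 3 gives the privacy term.

For the statistical term, let $\mathcal W=[-R,R]$ along the longest axis. Take $f(w,x)=rxw$, with $x\in\{\pm1\}$ of mean $\pm b$, where $b=1/(4\sqrt n)$. The excess is $rb|w-w^*|$, so TNC holds when $(2R)^{\theta-1}=rba_1^\theta$. By Pinsker's inequality, the two sample distributions are within total variation $1/2$. Every algorithm therefore has expected excess at least $rbR/4=c_\theta(ra_1/\sqrt n)^{\theta'}$ under one of them. $\square$

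### Proof of Theorem 4

The next lemma constructs the walls. A single wall vanishes on about half of the possible minimizers, but the average wall enforces growth away from the true one.

**Lemma 4.** There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\Gamma\ge16$, $H=c_1j/\Gamma^2\ge8$ and $M=\lceil e^H\rceil$. There exist $v_1,\dots,v_M\in\mathbb R^j$, with norms in $[\frac12,\frac32]$ and pairwise distances at least $\frac12$, such that for every $i$, (5) holds with $C_0=102$ for

$$v=v_i,\qquad Z=Z_U=\operatorname{conv}\{v_l:l\in U\},$$

where $U$ is uniform among the subsets of $[M]$ containing $i$.

*Proof.* By Baraniuk et al. (2008), if $j\ge C_1t\log(eM)$ for an absolute constant $C_1$, then some matrix $\Phi\in\mathbb R^{j\times M}$ satisfies $\frac12\|\sigma\|\le\|\Phi\sigma\|\le\frac32\|\sigma\|$ for all $t$-sparse $\sigma$. For small $c_1$, this applies with $t=\lceil\Gamma^2\rceil$. Let the $v_l$ be the columns of $\Phi$. The claims about norms and distances follow.

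Split any $\sigma\in\mathbb R^M$ into blocks of $t$ coordinates, in decreasing order of magnitude. The Euclidean norms of all blocks but the first sum to at most $\|\sigma\|_1/\Gamma$. Therefore

$$\|\Phi\sigma\|\le\tfrac32\big(\|\sigma\|+\|\sigma\|_1/\Gamma\big),\qquad\|\sigma\|\le2\|\Phi\sigma\|+4\|\sigma\|_1/\Gamma.\tag{7}$$

Fix $i$ and $w$, and put $z=\|w-v_i\|$. The set $U'=([M]\setminus U)\cup\{i\}$ has the same law as $U$. Let $y=\Phi\pi$ and $y'=\Phi\pi'$ be the projections of $w$ onto $Z_U$ and $Z_{U'}$, where $\pi,\pi'$ are probability vectors supported on $U,U'$. Both convex sets contain $v_i$, so $y$ and $y'$ are within distance $z$ of $v_i$.

Let $\delta_i$ be the $i$-th basis vector. We have $\|\pi-\delta_i\|_1=2(1-\pi_i)\le2\|\pi-\delta_i\|$. By (7),

$$\|\pi-\delta_i\|\le2z+8\|\pi-\delta_i\|/\Gamma.$$

Since $\Gamma\ge16$, this gives $1-\pi_i\le4z$. The same holds for $\pi'$, so $\|\pi-\pi'\|_1\le16z$. Applying (7) again,

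$$\|\pi-\pi'\|\le2\|y-y'\|+64z/\Gamma.$$

Let $\pi^\circ$ be $\pi$ with coordinate $i$ set to zero. Its support is disjoint from that of $\pi'$, so $\|\pi^\circ\|\le\|\pi-\pi'\|$. Also, $\|\pi^\circ\|_1\le4z$. Thus

$$\|P_{v_i}^\perp(y-v_i)\|\le\|\Phi\pi^\circ\|\le3\|y-y'\|+102z/\Gamma.$$

By the triangle inequality,

$$\|P_{v_i}^\perp(w-v_i)\|\le4\operatorname{dist}(w,Z_U)+3\operatorname{dist}(w,Z_{U'})+102z/\Gamma.$$

Taking expectations proves (5). $\square$

We now prove the theorem. Multiply $\Gamma$ by a small absolute constant, so that $\Gamma^{\theta\kappa+1}\le15\sqrt{c_1\rho j}$. This changes $\mathcal L(j,\Gamma)$ only by a factor $c_\theta$. Put $H=c_1j/\Gamma^2$.

If $\Gamma<16$, the claim follows from Theorem 3 with index $j$. If $H<8$, it follows from Theorem 3 with index 1, because

$$\Gamma^{1/k}a_j\,j^{1/(2\kappa)}=\Gamma a_j\big(\sqrt j/\Gamma\big)^{1/\kappa}\le a_1\big(\sqrt j/\Gamma\big)^{1/\kappa}.\tag{8}$$

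Otherwise, use Lemma 4 with $i$ uniform on $[M]$. Admissibility gives $q\le1/30$, and the bound on $\Gamma$ gives

$$nq=\frac{\sqrt H\,\Gamma^{\theta\kappa}}{30\sqrt\rho}\le\frac H2.$$

Let $P_0$ produce a wall with probability $q$ and the zero loss otherwise, with $U$ uniform among *all* subsets of $[M]$. Assign the zero loss to $U=\emptyset$. We may assume that the algorithm sees each set $U$.

If the sample has $T$ walls, the density of $\tilde P_{v_i}^n$ with respect to $P_0^n$ is at most $2^T$. The events $E_{v_i}$ are disjoint, so

$$\frac1M\sum_i\Pr\nolimits_{\tilde P_{v_i}}[E_{v_i}]\le\frac{\mathbb E_{P_0}2^T}M=\frac{(1+q)^n}M\le e^{-H/2}.$$

This is (6), and Lemma 3 gives $c_\theta\mathcal L(j,\Gamma)$. $\square$

### Proof of Theorem 5

Put $H=j/(2\Gamma^2)$. If $\Gamma<2$, use Theorem 3 with index $j$. If $H<8$, use (8) and Theorem 3 with index 1. If $H<2\log(Q+1)$, the same argument applies and loses the stated logarithm. Assume from now on that none of these cases holds.

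Let $v$ be uniform on the unit sphere of $\mathbb R^j$. Let $Z_0$ be the ball of radius $1/\Gamma$ about the origin, and let $Z=\operatorname{conv}(Z_0\cup\{v\})$.

Every $y\in Z$ has the form $v+t(b-v)$ with $b\in Z_0$ and $t\in[0,1]$. Hence $\|P_v^\perp(y-v)\|\le t/\Gamma\le2\|y-v\|/\Gamma$. Applying this to the projection of $w$ onto $Z$ proves (5) with $C_0=2$. Admissibility again gives $q\le1/30$.

Call a point $w$ *blind* if $\langle v,w\rangle\le\|w\|/\Gamma$. A blind point has the same projection onto $RZ$ and onto $RZ_0$. Indeed, either it lies in $RZ_0$, or the halfspace supporting $RZ_0$ in direction $w$ also contains $Rv$. At a blind point, the walls built from $Z$ and from $Z_0$ therefore have the same value and gradient.

Fix the algorithm's coins and the positions of the walls in a sample from $\tilde P_v$. Run the algorithm with $Z_0$ in place of $Z$. Its queries and output form at most $Q+1$ points that do not depend on $v$.

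For a unit vector $u$, the spherical cap bound gives $\Pr[\langle v,u\rangle>1/\Gamma]\le e^{-j/(2\Gamma^2)}=e^{-H}$ (Ball, 1997). So, except with probability $(Q+1)e^{-H}\le e^{-H/2}$, all these points are blind. In that case the true run is identical, and its output $w$ satisfies

$$\|w-Rv\|^2\ge\|w\|^2-R\|w\|+R^2\ge3R^2/4.$$

Thus (6) holds, and Lemma 3 completes the proof. $\square$

### Proof of Corollary 2

Let $j$ maximize $ja_j^2$. Then $\Gamma=a_1/a_j\le\sqrt j$ and $\|a\|_2^2\le(1+\ln d)ja_j^2$. The first inequality gives the admissibility claim. The second gives

$$a_1^{1/k}\|a\|_2^{1/\kappa}\le\sqrt{1+\ln d}\;\Gamma^{1/k}a_j\,j^{1/(2\kappa)}.$$

This proves part 2. Together with Corollary 1, Remark 1 and Theorems 3–5, it proves part 1.

In part 3, we have $\Gamma^{\theta\kappa+1}=\sqrt d$ and $n\ge d/\Gamma^2=\sqrt d\,\Gamma^{\theta\kappa-1}$. So part 1 applies with $j=d$. Moreover, $\Gamma/\sqrt n\asymp\sqrt d/n\le1$. Hence $\Xi_{\rm kn}\asymp r(\sqrt d/n)^{1/\kappa}$ and $\Xi_{\rm ad}\asymp\Gamma^{1/k}\Xi_{\rm kn}$. Theorems 2 and 3 finish the proof. $\square$

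### Proof of Theorem 6

Let $\nu$ be the unknown unit vector along the longest axis. By TNC, a point $w$ with excess $x$ satisfies

$$\|P_\nu^\perp(w-w^*)\|\le\sqrt x,\qquad\|w-w^*\|\le\Gamma\sqrt x.\tag{9}$$

Let $g_*=\Lambda_1^2r^2(\Gamma^2+d^{2/3})/n$, where $\Lambda_1$ is a sufficiently large polylogarithmic factor. We describe a round that turns a point $c$ with excess at most $g$, where $g\ge g_*$, into one with excess at most $3g/4$.

By (1), we can start with $g=r^2\Gamma^2$, so $O(\log n)$ rounds suffice. If $n\le\Lambda_1^2$, no round is needed. Otherwise, each subroutine below receives $m=n/\mathrm{polylog}(nd)$ fresh records, with confidence chosen so that the total failure probability is at most $1/n$. Failure then contributes at most $r^2\Gamma^2/n$.

Put $b=\sqrt g$ and $R=8d^{1/6}b$. Every call to Algorithm 2 uses the floor $g_0=g/32$. If the domain of a call has diameter below $g_0/r$, we take any point of it. Steps with an empty domain are skipped.

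*Step 1: a nearby minimizer.* Run Algorithm 2 on the part of $\mathcal W$ within distance $R$ of $c$. Suppose that $\|w^*-c\|\le R$. By (9), the $g/32$-sublevel set of this problem has diameter at most $2R$ and width at most $2R+2b\sqrt d$. The left side of the condition in Theorem 1 is then $\tilde O(rb\,d^{1/3}/\sqrt n)\le g/32$. The candidate has excess at most $g/8$.

The algorithm always runs the next two steps as well. To analyze them, assume $\|w^*-c\|>R$.

*Step 2: a rough direction.* Let $Y$ be a maximal $R/n$-separated subset of $\{y\in\mathcal W:\|y-c\|=R\}$, so that $|Y|\le(3n)^d$. The segment $[c,w^*]$ meets this sphere, and hence some $y\in Y$ has $F(y)\le F(c)+rR/n$.

Let $h=\log|Y|+\ell$, where $\ell=O(\log(nd))$ sets the confidence. Score each $y$ by the mean of $(f(y,x)-f(c,x))/R$, truncated at $C=r\sqrt{m/h}$. By (2) and a union bound, all scores are accurate to $O(r\sqrt{h/m})$.

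The 1-DP exponential mechanism (McSherry & Talwar, 2007) finds a score within $4Ch/m$ of the minimum, except with probability $e^{-\ell}$. Its output $y$ therefore satisfies

$$F(y)\le F(c)+\eta R,\qquad\eta=\tilde O\big(r\sqrt{d/n}\big)\le R/16.$$

By (9), $\|P_\nu^\perp(y-c)\|\le b+\sqrt{g+\eta R}\le R/2$. The unit vector $\hat\nu=(y-c)/R$ thus has $\|P_\nu^\perp\hat\nu\|\le1/2$ and $|\langle\hat\nu,\nu\rangle|\ge\sqrt3/2$.

*Step 3: slices.* For each $t\in\{\pm2^ib:0\le i\le\log_2\Gamma\}$, run Algorithm 2 on $\{w\in\mathcal W:\langle\hat\nu,w-c\rangle=t\}$.

Let $t^*=\langle\hat\nu,w^*-c\rangle$. By (9) and $\|w^*-c\|>8b$, we have $b\le|t^*|\le\Gamma b$. So some $t$ in the grid has $t/t^*\in[\frac12,1]$. Its slice contains $c+(t/t^*)(w^*-c)$, whose excess is at most $g/2$.

Let $z$ be the difference of two points in this slice with excess at most $g$. Then $\|P_\nu^\perp z\|\le2b$. Since $z\perp\hat\nu$, we also have $|\langle z,\nu\rangle|\le2b/\sqrt3$, and so $\|z\|\le3b$. The condition in Theorem 1 therefore holds on the slice at level $g/32$, as its left side is $\tilde O(rb\,d^{1/4}/\sqrt n)$. This candidate has excess at most $5g/8$.

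*Step 4: selection.* In both cases, some candidate has excess at most $5g/8$. Select among all candidates by Lemma 2. If the selected point has excess $x\ge5g/8$, then (9) gives

$$x\le5g/8+\tilde O(r\Gamma/\sqrt n)\sqrt x\le5g/8+\sqrt{gx}/10.$$

Hence $x\le3g/4$, which proves the upper bound.

For $\Gamma=d^{1/3}$, Theorem 3 gives the matching bound $\mathfrak M(a)=\Omega(r^2d^{2/3}/n)$. The pair $(d,d^{1/3})$ is admissible when $n\ge d^{3/2}$, and $\mathcal L(d,d^{1/3})=r^2d^{5/6}/n$. Theorem 5 gives the bound on $\mathfrak M_Q(a)$. $\square$
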